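# One Reduction for Consistent Query Answering under Preferred Subset Repairs of Data-Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

When a graph database violates its constraints, a preference criterion decides which of its repairs count in answering a query. Pardal, Cifuentes, Pin, Martinez and Abriola classified the complexity of this task for data-graphs, under six criteria and four fragments of GXPath. We give a simpler proof of the whole classification. All its lower bounds come from one construction, with two edge labels, two fixed constraints and the query $\varepsilon$. The construction turns a list of propositional formulas into a data-graph whose consistent induced subgraphs describe the satisfiable sublists. The only hardness results we import are the Cook–Levin theorem and the $\Pi^p_2$-hardness of $\forall\exists$-satisfiability. Weights are positive throughout. As in the original proof, hardness for weights and multisets uses infinitely many data values and a particular fixed weight function or order.

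## 1 Introduction

Data collected from several sources often breaks the rules it is meant to obey. In a *data-graph*, whose edges carry labels and whose nodes carry values, such rules can be written in the navigational language GXPath (Libkin, Martens, and Vrgoč 2016). A *subset repair* restores them by deleting as little as possible. *Consistent query answering* (CQA) asks whether an answer holds in all repairs (Arenas, Bertossi, and Chomicki 1999).

The cost of CQA depends on how deletions are compared. Under set inclusion it is $\Pi^p_2$-complete for functional and inclusion dependencies (Chomicki and Marcinkowski 2005) and for regular path constraints (Barceló and Fontaine 2017). Criteria based on counting or on priorities have been analysed for belief bases (Nebel 1996; Cayrol, Lagasquie-Schiex, and Schiex 1996), relational databases (Lopatenko and Bertossi 2007) and description logics (Bienvenu, Bourgaux, and Goasdoué 2014).

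For data-graphs, Pardal et al. (2024) obtained the classification in Table 1. Most of their proof concerns the lower bounds, their Theorems 18–21. They build three families of data-graphs, for quantified Boolean formulas, for the parity of the number of satisfiable formulas, and for lexicographically maximal assignments. Each family has variable, clause and query nodes, five or six edge labels, and three or four constraints. Since edges count towards cardinality, that case also needs an exchange argument comparing node degrees.

We replace the three families by one. It has a single kind of node and two edge labels, and its repairs are analysed once, in Lemma 7. Every repair is an induced subgraph, and a repair with $s$ nodes has exactly $s^2+2s$ facts, so no exchange argument is needed. One list of formulas then gives the three $\Pi^p_2$ bounds. A second list gives the other three, without going through the parity problem.

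The ingredients have earlier sources.

- The nodes and their compatibility relation are those of Karp's (1972) reduction to the clique problem.
- Linking the literal occurrences of consecutive clauses in a cycle is due to Chomicki and Marcinkowski (2005, Theorem 12 of the arXiv version). Their relational construction is the closest to ours, and our Theorem 11 adapts their argument.
- Using an edge label as a constraint that forbids pairs of nodes comes from Abriola et al. (2023).
- The encoding of oracle computations is Krentel's (1988), and reasoning about satisfiable sublists is standard for belief bases.
- From Pardal et al. we keep the upper-bound arguments, the passage from path to node constraints, the trivial order for multisets, and the use of weights and priorities to express a lexicographic order.

Our contribution is to combine these so that one lemma serves all six criteria. Each of the arguments listed is proved below.

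Section 2 fixes the definitions. Section 3 presents the construction and describes its repairs. Section 4 proves the classification, and Section 5 concludes.

## 2 Preliminaries

Fix disjoint sets $\Sigma_e$ of edge labels and $\Sigma_n$ of data values. A *data-graph* $G$ consists of a finite set $V$ of nodes, a finite set $E\subseteq V\times\Sigma_e\times V$ of edges, and a map $D:V\to\Sigma_n$. Its *facts* are its nodes and edges, and $|G|=|V|+|E|$. We write $H\subseteq G$, and call $H$ a *subset* of $G$, if $H$ is a data-graph obtained from $G$ by deleting facts. The node set of $H$ is $V_H$. For $S\subseteq V$, the *induced* subset $G[S]$ keeps $S$ and all edges between its nodes.

The path expressions $\alpha,\beta$ and node expressions $\eta,\theta$ of GXPath are

$$\alpha ::= \varepsilon \mid \_ \mid {\downarrow_a} \mid {\downarrow_a^-} \mid [\eta] \mid \alpha\beta \mid \alpha\cup\beta \mid \alpha\cap\beta \mid \alpha^* \mid \alpha^{k,l} \mid \overline{\alpha},$$

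$$\eta ::= c^= \mid c^{\neq} \mid \langle\alpha\rangle \mid \langle\alpha=\beta\rangle \mid \langle\alpha\neq\beta\rangle \mid \eta\wedge\theta \mid \eta\vee\theta \mid \neg\eta,$$

with $a\in\Sigma_e$, $c\in\Sigma_n$ and $k,l\in\mathbb N$.

A path expression denotes a relation $[\![\alpha]\!]_G\subseteq V^2$. In the order listed, the productions denote the identity, the pairs joined by some edge, the $a$-edges, their converses, the identity on $[\![\eta]\!]_G$, composition, union, intersection, reflexive transitive closure, the union of the powers $k,\dots,l$, and complement in $V^2$.

A node expression denotes a set $[\![\eta]\!]_G\subseteq V$. The tests $c^=$ and $c^{\neq}$ compare the value of a node with $c$. The expression $\langle\alpha\rangle$ holds at nodes with an $\alpha$-successor. The expression $\langle\alpha=\beta\rangle$ (resp. $\langle\alpha\neq\beta\rangle$) holds at nodes with an $\alpha$-successor and a $\beta$-successor of equal (resp. different) values. The connectives have their Boolean meaning.

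The fragment $\text{GXPath}^{pos}$ omits $\overline\alpha$ and $\neg\eta$. The fragment $\text{GXPath}^{node}$ consists of the node expressions. Their intersection is $\text{GXPath}^{node\text{-}pos}$.

**Definition 1 (Consistency).** Let $R$ be a finite set of expressions. A data-graph $G$ is *consistent*, written $G\models R$, if each node expression of $R$ holds at all nodes of $G$ and each path expression of $R$ holds at all ordered pairs of nodes of $G$.

Evaluating subexpressions bottom-up gives the following standard fact.

**Lemma 2** (Libkin, Martens, and Vrgoč 2016, Theorem 4.3). *The denotation of a GXPath expression in a data-graph is computable in time polynomial in the sizes of both.*

### 2.1 Types of preferences

A *prioritization* of $G$ is an ordered partition $P=(P_1,\dots,P_k)$ of its facts into *levels*. The six criteria are the following preorders on subsets $H,H'$ of $G$.

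1. *Inclusion:* $H\subseteq H'$.
2. *Prioritized inclusion:* $H\subseteq_P H'$ if $H=H'$, or $H\cap P_i\subsetneq H'\cap P_i$ at the first level where these sets differ.
3. *Cardinality:* $H\le H'$ if $|H|\le|H'|$.
4. *Prioritized cardinality:* $H\le_P H'$ if $(|H\cap P_i|)_i$ is lexicographically at most $(|H'\cap P_i|)_i$.
5. *Weights:* fix a polynomial-time function $w$ from $\Sigma_e\cup\Sigma_n$ to the positive integers, with $w(a)=O(2^{|a|})$, where $|a|$ is the encoding length. A fact has the weight of its label or value. Then $H\le_w H'$ if the total weight of $H$ is at most that of $H'$.
6. *Multisets:* fix a polynomial-time decidable partial order on $\Sigma_e\cup\Sigma_n$. Let $\#_aH$ count the facts of $H$ with label or value $a$. Then $H\preccurlyeq_{\mathcal M}H'$ if for each $a$ with $\#_aH>\#_aH'$ there is $a'>a$ with $\#_{a'}H<\#_{a'}H'$.

Pardal et al. also rely on positive weights, in the proof of their Lemma 6. We write $H\prec H'$ if $H\preccurlyeq H'$ holds and $H'\preccurlyeq H$ does not.

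**Definition 3 (Preferred repairs).** A *$\preccurlyeq$-repair* of $G$ with respect to $R$ is a consistent $H\subseteq G$ such that no consistent $H'\subseteq G$ satisfies $H\prec H'$.

A repair always exists, since $G$ has finitely many subsets and the empty one is consistent.

### 2.2 Computational problems related to preferred repairs

Let $\mathcal L$ be a fragment of GXPath.

> **Problem:** $\mathrm{CQA}_{\preccurlyeq}$
>
> **Input:** A data-graph $G$, constraints $R\subseteq\mathcal L$, a GXPath path expression $q$, and nodes $v,v'$ of $G$. For $\subseteq_P$ and $\le_P$, also a prioritization.
>
> **Output:** Whether every $\preccurlyeq$-repair $H$ satisfies $(v,v')\in[\![q]\!]_H$.

In *data complexity* $R$ and $q$ are fixed, while in *combined complexity* they belong to the input. For $q=\varepsilon$ and $v'=v$, the problem asks whether **$v$ belongs to every repair**. All our CQA lower bounds concern this special case.

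**Complexity classes.** $\Delta^p_2$ is polynomial time with a SAT oracle, $\Delta^p_2[\log n]$ allows only logarithmically many queries, and $\Pi^p_2=\mathrm{coNP}^{\mathrm{NP}}$. Reductions are polynomial-time many-one. A CNF formula is a non-empty list of clauses, possibly with repetitions, and a clause is a non-empty set of literals. We use two classical results.

- Deciding the truth of $\forall X\exists Y\varphi$, with $\varphi$ in CNF, is $\Pi^p_2$-hard (Stockmeyer 1976; Wrathall 1976).
- Let $B\in\mathrm{NP}$. From a string $u$ and a number $n$ in unary, one can compute in polynomial time a CNF formula whose models, restricted to variables $x_1,\dots,x_n$, are exactly the $b\in\{0,1\}^n$ with $(u,b)\in B$. This is the Cook–Levin construction (Cook 1971).

## 3 Complexity of preferred repairs

We first check that every criterion rewards keeping more facts.

**Lemma 4.** *For each of the six criteria, $H\subsetneq H'\subseteq G$ implies $H\prec H'$.*

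*Proof.* For inclusion there is nothing to show. Passing from $H$ to $H'$ strictly increases the cardinality and the total weight. It strictly enlarges the intersection with the first level at which the two differ. Finally, it increases some count $\#_a$ and decreases none. ∎

### 3.1 Upper bounds / Membership

Positive node constraints are handled by the deletion algorithm of Abriola et al. (2023).

**Proposition 5.** *If $R\subseteq\text{GXPath}^{node\text{-}pos}$, then under each criterion $G$ has exactly one repair, computable in time polynomial in $G$ and $R$.*

*Proof.* While some node of the current graph violates a constraint, delete it and its incident edges. By Lemma 2 this takes polynomial time. It ends in a consistent graph $G^*$.

By structural induction, the denotation of a positive expression can only grow when facts are added. So a node that violates a constraint in the current graph belongs to no consistent subset of that graph. Hence every consistent subset of $G$ survives each deletion and is contained in $G^*$. By Lemma 4, $G^*$ is the only repair. ∎

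### 3.2 Lower bounds

For all lower bounds we assume that $\Sigma_e$ contains two labels, $\mathsf{ok}$ and $\mathsf{next}$. The constraints are either of the sets

$$R_{pos}=\{\,{\downarrow_{\mathsf{ok}}},\ \ {\downarrow_{\mathsf{next}}}{\downarrow_{\mathsf{ok}}}\,\}\subseteq\text{GXPath}^{pos},$$

$$R_{node}=\{\,\neg\langle\overline{\downarrow_{\mathsf{ok}}}\rangle,\ \ \langle\downarrow_{\mathsf{next}}\rangle\,\}\subseteq\text{GXPath}^{node}.$$

Both express the same two conditions:

- **(C1)** Every ordered pair of nodes, equal or not, is joined by an $\mathsf{ok}$-edge.
- **(C2)** Every node has an outgoing $\mathsf{next}$-edge.

Indeed, the first constraint of each set says (C1), and given (C1) the second says (C2). The two sets therefore have the same repairs, and we treat them together.

**Definition 6 (The construction).** Let $\Phi=(\psi_0,\dots,\psi_n)$ be a list of CNF formulas, where $\psi_i$ has $m_i$ clauses, numbered modulo $m_i$. The data-graph $G_\Phi$ has:

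- a node $(i,j,\ell)$ for each literal $\ell$ of clause $j$ of $\psi_i$;
- a $\mathsf{next}$-edge from each node $(i,j,\ell)$ to each node $(i,j+1,\ell')$;
- an $\mathsf{ok}$-edge for every ordered pair of nodes, loops included, unless the two nodes have complementary literals or are distinct nodes of the same clause $(i,j)$.

Let $V_i$ be the set of nodes with first coordinate $i$. The constraints ignore data values, so these are arbitrary until we specify them.

A set $S$ of nodes is a *selection* if it contains no two complementary literals and, for each $i$, it either avoids $V_i$ or contains exactly one node of every clause of $\psi_i$. In the latter case $S$ *uses* $\psi_i$, and $|S\cap V_i|=m_i$.

**Lemma 7.** *Let $G=G_\Phi$.*

*(a) $G[S]$ is consistent if and only if $S$ is a selection. In that case $|G[S]|=|S|^2+2|S|$.*

*(b) Let $I\subseteq\{0,\dots,n\}$. Some selection uses exactly the $\psi_i$ with $i\in I$ if and only if $\bigwedge_{i\in I}\psi_i$ is satisfiable.*

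*(c) Under each criterion, the repairs of $G$ are the maximal elements among the graphs $G[S]$ with $S$ a selection.*

*Proof.* (a) In $G[S]$, condition (C1) says that $S$ has no complementary literals and at most one node per clause. Condition (C2) says that whenever $S$ meets a clause, it meets the cyclically next clause of the same formula. Equivalently, $S$ meets all clauses of each formula or none. Together these conditions define a selection. For a selection, $G[S]$ has $|S|$ nodes, $|S|^2$ edges labelled $\mathsf{ok}$, and exactly one $\mathsf{next}$-edge leaving each node.

(b) The literals of a selection can all be made true at once, and this satisfies every formula it uses. Conversely, given a model of the conjunction, choose one true literal from each of its clauses.

(c) Adding edges preserves (C1) and (C2). So every consistent $H\subseteq G$ lies in the consistent graph $G[V_H]$, and by Lemma 4 either $H=G[V_H]$ or $H\prec G[V_H]$. Thus every repair is induced, and maximality need only be tested against induced subsets. Now apply (a). ∎

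**Example.** Let $\psi_0=(x\vee y)\wedge(\neg x\vee y)$ and $\psi_1=\neg y$. Three selections use $\psi_0$. They choose the literals $(x,y)$, $(y,\neg x)$ and $(y,y)$, and each induces 8 facts. The only other non-empty selection is the node of $\neg y$, which induces 3 facts. All four give $\subseteq$-repairs, and the first three give the $\le$-repairs.

Lists of length one already give the bounds of Abriola et al. and Pardal et al. for the basic repair problems.

**Corollary 8.** *Under each criterion, with constraints $R_{pos}$ or $R_{node}$, deciding whether a non-empty repair exists is NP-complete, and deciding whether a given subset is a repair is coNP-complete.*

*Proof.* By Lemma 4, three statements are equivalent: some repair is non-empty; some consistent subset is non-empty; the empty graph is not a repair. For $\Phi=(\varphi)$, by Lemma 7, they hold exactly when $\varphi$ is satisfiable. This gives both lower bounds. For membership, guess a non-empty consistent subset in the first problem. In the second, test the given subset for consistency and refute its maximality by guessing a strictly preferred consistent subset. ∎

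## 4 Complexity of CQA

| Criterion | $\text{GXPath}^{node\text{-}pos}$ | $\text{GXPath}^{pos}$, $\text{GXPath}^{node}$, $\text{GXPath}$ |
|---|---|---|
| $\subseteq$, $\subseteq_P$, $\preccurlyeq_{\mathcal M}$ | PTIME | $\Pi^p_2$-complete |
| $\le$ | PTIME | $\Delta^p_2[\log n]$-complete |
| $\le_w$, $\le_P$ | PTIME | $\Delta^p_2$-complete |

*Table 1: Complexity of $\mathrm{CQA}_\preccurlyeq$ by criterion and constraint language.*

**Theorem 9** (the classification of Pardal et al. 2024). *The complexity of $\mathrm{CQA}_\preccurlyeq$ is as in Table 1. The upper bounds hold in combined complexity. The lower bounds hold in data complexity, with two edge labels, the query $\varepsilon$, and either $R_{pos}$ or $R_{node}$. The lower bounds for $\le_w$ and $\preccurlyeq_{\mathcal M}$ take the positive integers, in binary, as data values, and hold for a suitable fixed weight function and partial order.*

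The proof consists of Proposition 10 and Theorems 11 and 13.

### 4.1 Upper bounds / Membership

**Proposition 10.** *The upper bounds of Table 1 hold in combined complexity.*

*Proof.* Consistency and query answers can be checked in polynomial time by Lemma 2, and so can each of the six preorders. For positive node constraints, evaluate $q$ on the repair given by Proposition 5.

In general, an instance is negative exactly when there is a consistent $H\subseteq G$ with $(v,v')\notin[\![q]\!]_H$ such that no consistent $H'\subseteq G$ has $H\prec H'$. This places the problem in $\Pi^p_2$.

Each of $\le$, $\le_w$ and $\le_P$ compares an integer score computable in polynomial time. The scores are $|H|$, the total weight of $H$, and $\sum_{i=1}^k|H\cap P_i|\,(|G|+1)^{k-i}$. Find the largest score of a consistent subset by binary search with an NP oracle. Then ask whether some consistent $H\subseteq G$ with that score has $(v,v')\notin[\![q]\!]_H$, and accept if none does. This takes polynomially many queries. For $\le$ it takes logarithmically many, as the score is at most $|G|$. ∎

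### 4.2 Lower bounds

Throughout this section the query is $\varepsilon$, the constraints are $R_{pos}$ or $R_{node}$, and $G=G_\Phi$.

**Theorem 11.** *$\mathrm{CQA}_\preccurlyeq$ is $\Pi^p_2$-hard for $\subseteq$ and $\subseteq_P$. It is also $\Pi^p_2$-hard for $\preccurlyeq_{\mathcal M}$ when the data values are the positive integers and the partial order is equality.*

*Proof.* For $\subseteq_P$, use a single level. For $\preccurlyeq_{\mathcal M}$, give the nodes distinct values, and note that under the equality order $H\preccurlyeq_{\mathcal M}H'$ means $\#_aH\le\#_aH'$ for all $a$. In all three cases, $G[S]\preccurlyeq G[S']$ holds exactly when $S\subseteq S'$. By Lemma 7(c), the repairs are then given by the inclusion-maximal selections.

Consider a sentence $\forall X\exists Y\varphi$ with $X=\{x_1,\dots,x_r\}$. Add to $\varphi$ a clause consisting of one fresh existential variable, which does not affect the truth of the sentence. Take

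$$\Phi=(\varphi,\ x_1,\ \neg x_1,\ \dots,\ x_r,\ \neg x_r),$$

and let $v$ be the node of the added clause. A selection contains $v$ exactly when it uses $\varphi$.

For an assignment $\nu$ of $X$, let $S_\nu$ consist of the nodes of the $r$ formulas among $x_1,\neg x_1,\dots,x_r,\neg x_r$ that $\nu$ makes true. The selections avoiding $v$ are precisely the subsets of the sets $S_\nu$. So some repair omits $v$ if and only if some $S_\nu$ is a maximal selection.

A selection containing $S_\nu$ cannot use any of the other $r$ one-literal formulas. Hence the selections properly containing $S_\nu$ are those that use exactly $\varphi$ and the formulas used by $S_\nu$. By Lemma 7(b), one exists if and only if $\nu$ extends to a model of $\varphi$. Therefore $v$ belongs to every repair if and only if $\forall X\exists Y\varphi$ is true. ∎

The other three criteria can all express a lexicographic maximum. The next lemma, whose argument is Krentel's (1988), turns both oracle classes into such a maximum.

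**Lemma 12.** *Let $A\in\Delta^p_2$. From a string $u$ one can compute in polynomial time a satisfiable CNF formula $\varphi$ with distinguished variables $x_1,\dots,x_n$ and the following property. If $b^*\in\{0,1\}^n$ is the lexicographically greatest assignment to these variables that extends to a model of $\varphi$, then $u\in A$ if and only if $b^*_n=1$. If $A\in\Delta^p_2[\log n]$, the number of distinguished variables can be taken to be $O(\log|u|)$.*

*Proof.* Let $M$ decide $A$ with a SAT oracle. By adding a clock, a query counter and dummy queries, we may assume that on input $u$, whatever answers it receives, $M$ runs in polynomial time and asks exactly $n-1$ queries. Here $n$ is polynomial in $|u|$, and logarithmic in the second case.

Given $b\in\{0,1\}^n$, run $M$ on $u$ with $b_1,\dots,b_{n-1}$ as the answers. Call $b$ *sound* if every query answered $1$ is satisfiable and, in case $b_n=1$, the run accepts. Soundness is an NP property of $(u,b)$. The Cook–Levin construction thus gives a formula $\varphi$ whose models restrict to exactly the sound strings.

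Let $b^*$ consist of the correct oracle answers followed by the correct verdict on $u$. This string is sound. A lexicographically greater string has a $1$ at the first position where it differs from $b^*$, and the two runs coincide up to that point. It therefore answers $1$ to an unsatisfiable query, or claims that a rejecting run accepts. So $b^*$ is the greatest sound string. ∎

**Theorem 13.** *$\mathrm{CQA}_{\le}$ is $\Delta^p_2[\log n]$-hard and $\mathrm{CQA}_{\le_P}$ is $\Delta^p_2$-hard. Moreover, $\mathrm{CQA}_{\le_w}$ is $\Delta^p_2$-hard when the data values are the positive integers in binary, each value $d$ has weight $d$, and each edge label has weight $1$.*

*Proof.* Let $A$ belong to the class in question, and apply Lemma 12 to an input $u$. Take

$$\Phi=(\psi_0,\dots,\psi_n)=(\varphi,\ x_1,\ \dots,\ x_n),$$

and let $v$ be the only node of $\psi_n$. For a selection $S$, let $\chi(S)\in\{0,1\}^{n+1}$ record which of $\psi_0,\dots,\psi_n$ it uses.

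By Lemma 7(b), a string $1b$ occurs as some $\chi(S)$ exactly when a model of $\varphi$ makes true every $x_i$ with $b_i=1$. This holds for $b=b^*$, and it implies $b\le_{\mathrm{lex}}b^*$. So the lexicographically greatest value of $\chi$ is $1b^*$. It now suffices to arrange that, for all selections $S$ and $S'$,

$$\chi(S)<_{\mathrm{lex}}\chi(S')\quad\Longrightarrow\quad G[S]\prec G[S'].\tag{$*$}$$

Indeed, by Lemma 7(c) every repair $G[S]$ then has $\chi(S)=1b^*$. It therefore contains $v$ exactly when $b^*_n=1$, that is, when $u\in A$.

Suppose that $\chi(S)<_{\mathrm{lex}}\chi(S')$, with first difference at $\psi_i$. Then $S$ and $S'$ have equally many nodes in each of $V_0,\dots,V_{i-1}$. In $V_i$, the set $S$ has no node and $S'$ has $m_i\ge1$ nodes.

*Prioritized cardinality.* Use the levels $(V_0,\dots,V_n,E)$. Then $(*)$ is immediate.

*Weights.* Let $N=|G|+1$, and for each $h$ give the nodes of $V_h$ the value $N^{n+1-h}$, which has polynomially many bits. The nodes in $V_0,\dots,V_{i-1}$ contribute the same weight to both graphs. Apart from these, $G[S']$ has a node of weight $N^{n+1-i}$, while $G[S]$ has fewer than $N$ facts, each of weight at most $N^{n-i}$. This gives $(*)$.

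*Cardinality.* Before building $G$, repeat clauses so that $m_0\ge2^n$ and $m_h=2^{n-h}$ for $1\le h\le n$. No formula changes its models, and $\psi_n$ still has a single node. The graph has polynomial size because $n=O(\log|u|)$. Now $m_i>m_{i+1}+\dots+m_n$, so $|S|<|S'|$. Lemma 7(a) gives $|G[S]|<|G[S']|$, which is $(*)$. ∎

Both $R_{pos}$ and $R_{node}$ lie in GXPath, so these lower bounds cover all three languages in the last column of Table 1. This completes the proof of Theorem 9.

## 5 Conclusions and Future Work

We have reproved the classification of CQA under preferred subset repairs of data-graphs from a single construction. Two requirements account for all its lower bounds: the surviving nodes must be pairwise compatible, and each must keep a successor. The constraints need no data tests, inverse edges or Kleene star.

Our proof does not settle whether the same bounds hold with one edge label. It also relies on the fact that a repair cannot add a missing $\mathsf{ok}$-edge. Preferred superset and symmetric-difference repairs, which Pardal et al. propose for further study, would therefore need a different argument.
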